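\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Hw}{{\mathcal H_{2,\omega}}}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\inn}{{\rm in}}
\newcommand{\out}{{\rm out}}

\title{The Cost of Minimum Phase in Frequency-limited Relative-error
$\mathcal H_2$ Model Order Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative error of a reduced-order model involves its inverse, so the model is commonly required to be stable and minimum phase. This paper determines what that requirement costs when the error is measured in the $\mathcal H_2$ norm on a band $[-\Omega,\Omega]$. The plant is stable and square, of finite or infinite order, and analytic and invertible on the band. Suppose that it has right half-plane zeros, and let $\theta$ be the largest angle that the band subtends at one of them. Then the least error over all stable minimum-phase models of order $r$, with free feedthrough, decays exactly like $r^{-\gamma}/\ln r$, where $\gamma=(\pi-\theta)/\theta$. The leading factor is also determined. Either constraint alone permits geometric convergence. If the model may have $k$ right half-plane zeros and the plant has more, the exponent is set by the $(k+1)$th largest angle. Two consequences are proved for single-input single-output systems. Some minimum-phase plants have an accurate first-order model, yet no stable minimum-phase model with $99\%$ of their states or fewer is equally accurate. For a non-minimum-phase plant and a fixed loop-shaping specification, every controller designed for a stable minimum-phase model of sufficiently high order and polynomially small error destabilizes the plant.
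\end{abstract}

\section{Introduction}
Model order reduction (MOR) replaces a plant $H(s)$ of high or infinite order by a reduced-order model (ROM)
\[
\tilde H(s)=\tilde C(sI-\tilde A)^{-1}\tilde B+\tilde D,\qquad \tilde A\in\mathbb R^{r\times r}.
\]
When the ROM is used to design a controller, the natural measure of its quality is the relative error
\[
\Delta(s)=\tilde H^{-1}(s)\big(H(s)-\tilde H(s)\big).
\]
In the robust stability test, $\Delta$ is multiplied by the complementary sensitivity of the nominal loop, which rolls off beyond the bandwidth. This suggests making $\Delta$ small on a band and ignoring it elsewhere. Since $\Delta$ contains both $\tilde H$ and its inverse, it is also natural to ask that both be stable. The basic question is then how small the error can be at a given order.

On the whole frequency axis, balanced stochastic truncation preserves stability and minimum phase and has an a priori relative error bound \cite{green1,green2}. Frequency-limited gramians were introduced in \cite{gj} and adapted to relative error in \cite{shaker}. The frequency-limited $\mathcal H_2$ norm of the additive error was optimized in \cite{pl}. Zulfiqar, Du, Song, Xiao and Sreeram \cite{source} posed the corresponding relative-error problem for a stable square plant, which need not be minimum phase. They derived necessary conditions for a stable minimum-phase ROM to be locally optimal, and proposed a projection algorithm aimed at controller design. Their work leaves open the size of the optimal error, and whether a small error secures closed-loop stability. The known lower bounds and rates in rational approximation \cite{bcq,bbccz,bsy} do not answer these questions, because they leave the zeros of the approximant free.

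The closest earlier work concerns approximation on a real interval by rational functions whose zeros and poles are all negative \cite{nr,newman,borwein}. It shows that restricting zeros and poles together can slow convergence. Viewing the logarithm of an approximant as a potential of unit charges is a classical device \cite{korevaar,dkc}. In control theory, the degree is known to govern the continuity of the gain--phase relation \cite{ag}, and stable compensators can need arbitrarily high order \cite{ss}. The angle subtended by an interval is the known exponent in analytic continuation from that interval \cite{gh}. The exponential multiplier used below is Carleman's \cite{carleman}, and our auxiliary convex problem is a bounded extremal problem of the kind studied in \cite{bl}.

This paper finds the asymptotics of the global optimum in the problem of \cite{source}, with $\tilde D$ left free. Let $H$ be a stable $m\times m$ plant that is analytic and invertible on the band and has a right half-plane zero. Theorem~\ref{thm:main} shows that the least error of a stable minimum-phase ROM of order $r$ is
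\[
\frac{\theta\,(\kappa_r+o(1))}{\sqrt m\;r^{\gamma}\ln r},\qquad \gamma=\frac{\pi-\theta}{\theta},\qquad r\to\infty .
\]
Here $\theta$ is the largest angle that the band subtends at such a zero. The factor $\kappa_r$ is the value of a convex problem. It stays between two positive constants, and it depends on the plant only through the zeros that attain $\theta$. Theorem~\ref{thm:k} gives the exponent for ROMs with at most $k$ right half-plane zeros, and thereby tells which zeros a ROM should keep. For single-input single-output (SISO) systems, Theorem~\ref{thm:mp} shows that the constraint can be very costly even for minimum-phase plants. Theorem~\ref{thm:loop} shows that, for a non-minimum-phase plant, high in-band accuracy of a minimum-phase ROM forces closed-loop instability.

\section{Preliminaries}
Let $\Cp$ be the open right half-plane and let $\mathcal B=\{j\nu:|\nu|\le\Omega\}$ be the band. A function is called \emph{real} if $f(\bar s)=\overline{f(s)}$. The letter $C$ denotes constants that do not depend on $r$ and may change from line to line.

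\begin{definition}
The frequency-limited $\mathcal H_2$ norm \cite{pl} is given by
\[
\|\Delta\|_\Hw^2=\frac1{2\pi}\int_{-\Omega}^{\Omega}\|\Delta(j\nu)\|_F^2\,d\nu .
\]
\end{definition}

\begin{definition}
A real $m\times m$ function $H$ is \emph{admissible} if it is analytic and invertible in a neighborhood of $\mathcal B$, and $\det H$ continues analytically from there to $\Cp$. The \emph{zeros} of $H$ are the zeros of $\det H$ in $\Cp$, counted with multiplicity.
\end{definition}

Every stable square state-space model that is invertible on the band is admissible. So is every stable delay or distributed-parameter plant that is analytic and invertible there.

\subsection{Problem Formulation}
Let $\mathcal R_{r,k}$ be the set of real $m\times m$ ROMs of order at most $r$ such that $\tilde A$ is Hurwitz, $\tilde D$ is invertible, and $\tilde A-\tilde B\tilde D^{-1}\tilde C$ has no eigenvalue on the imaginary axis and at most $k$ in $\Cp$. Thus $\mathcal R_{r,0}$ consists of the stable minimum-phase ROMs. The \emph{error} of a ROM is $\|\Delta\|_\Hw$. The quantities to be determined are
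\[
E_{r,k}(H)=\inf_{\tilde H\in\mathcal R_{r,k}}\|\tilde H^{-1}(H-\tilde H)\|_\Hw,\qquad E_r(H)=E_{r,0}(H).
\]
Lower bounds on them remain valid if $\tilde D$ is prescribed or the ROM must come from a projection.

The band subtends at $z\in\Cp$ the angle
\[
\theta(z)=\arg(z+j\Omega)-\arg(z-j\Omega)\in(0,\pi).
\]
For $t>0$ the lens $\mathcal B\cup\{\theta(z)\ge t\}$ is compact, so it contains finitely many zeros of an admissible $H$. The angles of the zeros can therefore be listed as $\theta_1\ge\theta_2\ge\cdots$. Put $\gamma_i=(\pi-\theta_i)/\theta_i$.

\subsection{Strip and Disc Coordinates}
We use the variables $w=y+jx$ and $\zeta$ defined by
\begin{equation}\label{eq:coord}
s=\Omega\tan\frac w2,\qquad \zeta=\frac{\Omega-s}{\Omega+s},\qquad
\frac{d\zeta}{dw}=-\frac{1+\zeta^2}{2}=-\frac1{1+\sin w}.
\end{equation}
The half-plane $\Cp$ corresponds to the strip $0<y<\pi$ and to the unit disc, and $\theta(s)=\pi-y$. The band is the line $y=0$, or the right semicircle. The rest of the frequency axis is the line $y=\pi$, or the left semicircle. The band edges are $\zeta=\pm j$. A function keeps its name in all three variables, and a prime means $d/dw$ unless stated otherwise. In these coordinates
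\[
\|\Delta\|_\Hw^2=\int_{\mathbb R}\|\Delta(jx)\|_F^2\,W(x)\,dx,\qquad W(x)=\frac{\Omega}{4\pi\cosh^2(x/2)} .
\]
Let $\mathcal P_N$ be the space of polynomials in $\zeta$ that are divisible by $(1+\zeta^2)^N$. On $-1\le y\le\pi+1$ the quantity $|1+\zeta^2|$ is comparable to $e^{-|x|}$. An element of $\mathcal P_N$ and each of its $w$-derivatives is $O(e^{-N|x|})$ there.

\subsection{Existing Results}
Besides Harnack's inequality and the basic properties of harmonic measure and outer functions, we use the following classical facts \cite{conway,garnett,ransford,rudin}.
\begin{enumerate}
\item[(F1)] (Mergelyan.) On a compact set with empty interior and connected complement, every continuous function is a uniform limit of polynomials.
\item[(F2)] (Bernstein--Walsh.) A function analytic near a closed semicircle is approximated on it by polynomials of degree $d$ with error $O(e^{-cd})$ for some $c>0$.
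\item[(F3)] (Beurling.) The polynomial multiples of an outer function in the Hardy space $H^2$ of the disc are dense in $H^2$. In particular $\mathcal P_N$ is dense.
\item[(F4)] (Hardy--Littlewood.) If $V$ is the half-plane Poisson integral of a nonnegative function with integral at most $\eta$, then $\{x:\sup_{y>0}V(y+jx)>t\}$ has measure at most $C\eta/t$.
\item[(F5)] (Montel.) The analytic functions on a domain that omit two fixed finite values form a normal family.
\end{enumerate}
Real functions can be given real approximants by averaging $p(\zeta)$ with $\overline{p(\bar\zeta)}$.

A matrix polynomial in $\zeta$ is a stable system. Applying (F2) to $H$, or to $H^{-1}$, shows that the error can decay geometrically in $r$ if only $\tilde H$, or only $\tilde H^{-1}$, has to be stable.

\section{Main Results}
We first define the leading factor of the optimal error. We then construct accurate ROMs, derive a condition that every accurate ROM satisfies, and show that the two bounds meet. Throughout, $H$ is admissible.

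\subsection{An Auxiliary Convex Problem}
Suppose that $H$ has a zero, and put $\theta=\theta_1$, $\alpha=\pi-\theta$ and $\gamma=\alpha/\theta$. The zeros with angle $\theta$ are called \emph{dominant}. Let $w_l=\alpha+jx_l$, $l=1,\dots,q$, be the distinct dominant zeros, let $\mu_l$ be their multiplicities, and let $\zeta_l=\zeta(w_l)$. Define
\[
a(r)=\big(\mu_l\,r^{-jx_l/\theta}\big)_{l=1}^q .
\]
This vector is \emph{symmetric}, meaning that conjugate zeros carry conjugate entries.

For $a\in\mathbb C^q$, let $\mathcal X(a)$ be the set of functions
\[
\Psi=X\,\frac{d\zeta}{dw},\qquad X=\sum_{l=1}^q\frac{a_l}{\zeta-\zeta_l}+\text{a polynomial in }\zeta .
\]
As a function of $w$, such a $\Psi$ has residue $a_l$ at $w_l$. Introduce two norms and their duals:
\begin{align*}
\|\Psi\|_\inn&=\Big(\int|\Psi(jx)|^2\,W\,dx\Big)^{1/2},&
\|\Psi\|_\out&=\frac1{4\pi}\int|\Psi(\pi+jx)|\,dx,\\
\|\psi\|_\inn^*&=\frac1{2\pi}\Big(\int\frac{|\psi(jx)|^2}{W}\,dx\Big)^{1/2},&
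\|\psi\|_\out^*&=2\operatorname*{ess\,sup}_x|\psi(\pi+jx)|.
\end{align*}
The convex problem is
\begin{equation}\label{eq:kappa}
\kappa(a)=\inf\big\{\|\Psi\|_\inn:\ \Psi\in\mathcal X(a),\ \|\Psi\|_\out<1\big\}.
\end{equation}
The objective will measure the error of a ROM, and the constraint will limit its order.

\begin{lemma}\label{lem:dual}
Let $N\ge1$ and $a\neq0$.
\begin{enumerate}
\item[(a)] The function $\kappa$ is finite and continuous on $\mathbb C^q$, and $\kappa(a)>0$.
\item[(b)] In \eqref{eq:kappa} one may require $\Psi$ to vanish to order $N$ at $\zeta=\pm j$ and, if $a$ is symmetric, to be real.
\item[(c)] If $0<\kappa'<\kappa(a)$, there is $\psi\in\mathcal P_N$ with
\begin{equation}\label{eq:dual}
\Big|\sum_l a_l\psi(w_l)\Big|>\|\psi\|_\out^*+\kappa'\|\psi\|_\inn^* .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number $4\pi\|\Psi\|_\out$ is the $L^1$ norm of $X$ on the left semicircle. By (F1) it can be made arbitrarily small, so $\kappa$ is finite. Since $\kappa$ is convex, it is continuous. For $\psi\in\mathcal P_1$ the residue theorem gives
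\[
\Big|\sum_la_l\psi(w_l)\Big|=\Big|\frac1{2\pi j}\oint_{|\zeta|=1}\psi X\,d\zeta\Big|
\le\|\psi\|_\out^*\|\Psi\|_\out+\|\psi\|_\inn^*\|\Psi\|_\inn .
\]
Apply (F1) to the union of the left semicircle and the points $\zeta_l$. This yields a $\psi$ for which the left side exceeds $\|\psi\|_\out^*$. Hence $\kappa(a)>0$.

(b) Both norms of $\Psi$ are at most $C\|X\|_{L^2(|\zeta|=1)}$. Subtract from $X$ a polynomial $p$ such that $X-p$ vanishes to order $N$ at $\pm j$. Then add an element of $\mathcal P_N$ that is close to $p$, using (F3). For symmetric $a$, average $\Psi(w)$ with $\overline{\Psi(\bar w)}$.

(c) Give $L^2(W\,dx)\oplus L^1(dx)$ the norm $\max(\|\cdot\|_\inn/\kappa(a),\|\cdot\|_\out)$. The affine set $\mathcal X(a)$ misses the open unit ball. By the Hahn--Banach theorem, some functional of norm at most one vanishes on $\mathcal X(0)$ and equals one on $\mathcal X(a)$. Write it as $\frac1{2\pi j}\oint\psi X\,d\zeta$, so that
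\[
\|\psi\|_\out^*+\kappa(a)\|\psi\|_\inn^*\le1 .
\]
Then $\psi$ is square integrable on the circle and annihilates the polynomials. Thus $\psi\in H^2$ and $\sum a_l\psi(w_l)=1$. A nonzero $H^2$ function cannot vanish on an arc, so $\|\psi\|_\inn^*>0$ and \eqref{eq:dual} holds.

It remains to move $\psi$ into $\mathcal P_N$. Multiply it by the outer function that has modulus $\min(1,n/|\psi|)$ and is positive at $\zeta=0$, and also by $\big((1+\zeta^2)/(1+n^{-1}+\zeta^2)\big)^N$. Both factors have modulus at most one. They tend to one in the disc, and in measure on the circle. So \eqref{eq:dual} persists for large $n$, and now $\psi=(1+\zeta^2)^N\chi$ with $\chi$ bounded and analytic.

Finally, replace $\chi$ by its Fej\'er means. They are uniformly bounded and converge almost everywhere and in the disc. Hence the sum in \eqref{eq:dual} and the norm $\|\cdot\|_\inn^*$ converge. The factor $(1+\zeta^2)^N$ is small near $\pm j$. At the other points of the left semicircle it is nearly constant on the short arc where the Fej\'er kernel concentrates. So the upper limit of $\|\cdot\|_\out^*$ is at most $\|\psi\|_\out^*$, and \eqref{eq:dual} persists again.
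\end{proof}

\begin{proposition}\label{prop:closed}
If $q=1$, then $a(r)=\mu_1$ for all $r$, and
\begin{equation}\label{eq:closed}
\ln\kappa(\mu_1)=(1+\gamma)\ln\frac{\mu_1}{2\sin\theta}-\gamma\int p_1\ln(4\pi p_1)\,dx-\frac12\int p_0\ln\frac{p_0}{W}\,dx,
\end{equation}
where
\[
p_0(x)=\frac{\sin\theta}{2\theta(\cosh x+\cos\theta)},\qquad
p_1(x)=\frac{\sin\theta}{2\alpha(\cosh x-\cos\theta)} .
\]
\end{proposition}

\begin{proof}
The only dominant zero is real, so $w_1=\alpha$. The harmonic measure of the strip at $w_1$ has density $\theta p_0/\pi$ on $y=0$ and $\alpha p_1/\pi$ on $y=\pi$, and $p_0,p_1$ are probability densities. Let $b=(\zeta-\zeta_1)/(1-\zeta_1\zeta)$. For $\Psi\in\mathcal X(\mu_1)$, the function $b\Psi$ is bounded and analytic, with modulus $\mu_1/(2\sin\theta)$ at $w_1$. Subharmonicity and Jensen's inequality give
\[
\ln\frac{\mu_1}{2\sin\theta}\le
\frac\theta\pi\Big(\ln\|\Psi\|_\inn+\frac12\int p_0\ln\frac{p_0}W\Big)
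+\frac\alpha\pi\Big(\ln\|\Psi\|_\out+\int p_1\ln(4\pi p_1)\Big).
\]
Hence $\kappa(\mu_1)\ge\kappa_0$, where $\ln\kappa_0$ is the right side of \eqref{eq:closed}.

Equality holds in the display when $bX$ is outer, $|\Psi|^2=\kappa_0^2p_0/W$ on $y=0$, and $|\Psi|=4\pi p_1$ on $y=\pi$. Truncate the modulus of this outer function at level $n$ and multiply by $1-1/n$. After a rotation, the resulting $X$ has a residue $a_n\to\mu_1$, and its regular part is an $H^2$ limit of polynomials. Thus $\kappa(a_n)\le\kappa_0$, and the continuity of $\kappa$ completes the proof.
\end{proof}

\subsection{Construction of Stable Minimum-phase Models}
The first lemma shows that one state suffices for each $2\pi$ of total phase variation. In this lemma and its proof, derivatives are taken in $\zeta$.

\begin{lemma}\label{lem:round}
Let $\beta>0$ and $N\ge5\beta+8$. For large $r$, let $f$ be real and analytic in the unit disc, with $|f^{(i)}|\le r^{1.1}$ for $1\le i\le N$. Suppose that the total variation of $\im f$ on the unit circle is at most $2\pi n$. Then there is a real rational function $u$ of degree at most $n+O(r^{0.9})$ that has no zero or pole in the closed disc and satisfies $|ue^{-f}-1|=O(r^{-\beta})$ there.
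\end{lemma}

\begin{proof}
For $i\ge1$, the $i$th Taylor coefficient of $f$ is $O(r^{1.1}i^{-N})$. Let $d=\lceil r^{1/5}\rceil$ and $R=1+1/d$, and let $g$ be the Taylor polynomial of $f$ of degree $d$. Then $|f-g|+|f'-g'|=O(r^{-\beta})$ on the closed unit disc, and $|g'|+|g''|=O(r^{1.1})$ for $|\zeta|\le R$. So the odd function $v(t)=\im g(Re^{jt})$ has variation $\operatorname{Var}v\le2\pi n+O(r^{0.9})$.

For $0<\tau<1$, consider the odd integer-valued step function
\[
v_\tau=\operatorname{sgn}(v)\,\lfloor|v|/\pi+\tau\rfloor .
\]
It satisfies $|v-\pi v_\tau|\le\pi$. For almost every $\tau$ its only discontinuities are unit jumps, located where $v$ crosses one of the levels $\pm\pi(i-\tau)$, $i\ge1$. The integral over all levels of the number of crossings is $\operatorname{Var}v$. We can therefore fix $\tau$ so that there are at most $\operatorname{Var}v/\pi$ jumps. Half of them are upward.

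Let $u_0$ be the product of the factors $1-\zeta/(Re^{jt})$ over the downward jumps $t$, divided by the same product over the upward jumps. It is real and has degree at most $\operatorname{Var}v/(2\pi)$. On $|\zeta|=R$, the functions $\im\ln u_0$ and $\pi v_\tau$ are piecewise constant, have the same jumps, and have mean zero. So they are equal. It follows that
\[
g-\ln u_0=\sum_{i\ge0}b_i\zeta^i
\]
has imaginary part bounded by $\pi$ in $|\zeta|<R$. Hence $|b_i|\le2\pi R^{-i}$ for $i\ge1$.

Put $p=\sum_{1\le i\le d^2}b_i\zeta^i$. On the closed unit disc, $|p|\le2\pi d$ and the omitted tail is $O(d2^{-d})$. Also $e^{-p}\sum_{i\le40d}p^i/i!=1+O(e^{-d})$ there. Thus
\[
u=e^{b_0}u_0\sum_{i\le40d}\frac{p^i}{i!}
\]
has the required properties, since the last factor adds at most $40d^3=O(r^{0.6})$ to the degree.
\end{proof}

The second lemma shows that only the determinant is expensive to approximate.

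\begin{lemma}\label{lem:sl}
Let $H_1$ be a real matrix function, analytic near $\mathcal B$, with $\det H_1=1$. For each $\beta>0$ there are real matrix polynomials $P(\zeta)$ of degree $O(\ln r)$ with $\det P=1$ and $\|P-H_1\|=O(r^{-\beta})$ on $\mathcal B$.
\end{lemma}

\begin{proof}
The real functions analytic near $\mathcal B$ form a Euclidean domain, in which the size of a function is its number of zeros on $\mathcal B$. Indeed, to divide $f$ by $g$, take as remainder the Hermite interpolation polynomial of $f$ at the zeros of $g$ on $\mathcal B$. Over a Euclidean domain, a matrix of determinant one is a finite product of elementary matrices $I+fe_ie_l^T$ with $i\ne l$. Approximate each entry $f$ by (F2).
\end{proof}

\begin{proposition}\label{prop:upper}
Suppose that $H$ has a zero. Let $r\to\infty$ along a sequence on which $a(r)\to a$, and let $\kappa'>\kappa(a)$. For large $r$ there is $\tilde H\in\mathcal R_{r,0}$ with
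\[
\|\Delta\|_\Hw\le\frac{\theta\kappa'}{\sqrt m\,r^\gamma\ln r},\qquad
\sup_{\mathcal B}\|\Delta\|=O\Big(\frac1{r^\gamma\ln r}\Big).
\]
If instead $H$ has no zero, then $E_r(H)=O(r^{-\beta})$ for every $\beta>0$.
\end{proposition}

\begin{proof}
Put $T=(\ln r)/\theta$, so that $e^{\theta T}=r$ and $e^{-\alpha T}=r^{-\gamma}$. Fix $N\ge5(\gamma+1)+8$. Changing the sign of the first row of both $H$ and $\tilde H$ leaves $\Delta$ unchanged, so assume $\det H(0)>0$.

Choose $0<\sigma<\min(1/2,\theta/3)$ so small that on $-2\sigma\le y\le\alpha+2\sigma$ the function $\det H$ is analytic and has only the dominant zeros. On that strip write
\[
\det H=\Pi\,e^{p+h},\qquad \Pi=\prod_l(\zeta-\zeta_l)^{\mu_l}.
\]
Here $p$ is a real polynomial in $\zeta$, chosen so that the real function $h$ vanishes to order $N$ at $\zeta=\pm j$. Thus $h=O(e^{-N|x|})$.

\emph{Step 1: the zero-free factor.} For $y>-2\sigma$ define the real function
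\[
h_T(w)=\frac1{2\pi j}\int_{-2\sigma-j\infty}^{-2\sigma+j\infty}h(v)\,\frac{e^{T(w-v)+(w-v)^2}}{w-v}\,dv .
\]
Move the path to $\re v=\alpha+2\sigma$. If $|y|\le\sigma$, the pole $v=w$ is crossed, and we obtain
\[
|h_T-h|\le Ce^{T(y-\alpha-2\sigma)}e^{-N|x|}.
\]
If $y=\pi+\sigma$, no pole is crossed, and $|h_T|\le Cre^{-\sigma T}e^{-N|x|}$. Now apply the maximum principle to the bounded function $h_T/(1+\zeta^2)^N$ on $-\sigma\le y\le\pi+\sigma$, and then use Cauchy's estimates. For each fixed $i$ this gives
\begin{equation}\label{eq:h}
h_T-h=O(r^{-\gamma}e^{-2\sigma T})\ \text{ on }y=0,\qquad
h_T^{(i)}=O(re^{-\sigma T}e^{-N|x|})\ \text{ on }0\le y\le\pi .
\end{equation}

\emph{Step 2: cancelling the dominant zeros.} By Lemma~\ref{lem:dual}(b), choose a real $\Psi\in\mathcal X(a)$ that vanishes to order $N$ at $\pm j$, with $\|\Psi\|_\inn<\kappa'$ and $\|\Psi\|_\out<1$. By adding fixed functions with the coefficients $a_l(r)-a_l$, we obtain real functions $\Psi_T\in\mathcal X(a(r))$ that vanish to the same order and converge to $\Psi$ within a fixed finite-dimensional space.

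Choose an integer $L$ with $\|\Psi\|_\out<1-1/L$. Let $F_L(t)=\sum_{|i|<L}(1-|i|/L)e^{jit}\ge0$ be the Fej\'er kernel, and put
\[
\Phi(t)=\frac{F_L(t)-F_L(t+\pi)}{4(1-1/L)}=\cos t+\sum_{i=2}^{L}c_i\cos it .
\]
The mean of $|\Phi|$ is at most $1/(2-2/L)$. Write $\Psi(\pi+jx)=|\Psi|e^{j\varphi(x)}$. Approximate $|\Phi|$ uniformly by trigonometric polynomials and use the Riemann--Lebesgue lemma. This shows that
\begin{equation}\label{eq:RL}
\lim_{T\to\infty}\int|\Psi(\pi+jx)|\,|\Phi(Tx+\varphi(x))|\,dx\le\frac{2\pi\|\Psi\|_\out}{1-1/L}<2\pi .
\end{equation}
By (F1), $\mathcal P_N$ is dense in $L^1(dx)$ on $y=\pi$. For $2\le i\le L$, fix a real $\Xi_i\in\mathcal P_N$ close to $|\Psi|e^{ji\varphi}$ in that space, and set
\[
G_T(w)=e^{T(w-\alpha)}\Big(\Psi_T(w)+\sum_{i=2}^Lc_i\,e^{(i-1)T(w-\pi)}\,\Xi_i(w)\Big).
\]
On $y=\pi$, the function $r^{-1}\re G_T$ is close in $L^1$ to $|\Psi|\Phi(Tx+\varphi)$. If the $\Xi_i$ are chosen close enough, \eqref{eq:RL} yields a fixed $\lambda<1$ such that, for large $r$,
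\begin{equation}\label{eq:var}
\int|\re G_T(\pi+jx)|\,dx\le2\pi\lambda r .
\end{equation}

The residue of $G_T$ at $w_l$ is $e^{jTx_l}a_l(r)=\mu_l$. So $\Pi'/\Pi-G_T$ is analytic on $-1\le y\le\pi+1$. Let $f_0$ be its real primitive, normalized by $\ln\Pi-f_0=r^{-\gamma}\Psi_T(0)/T$ at $w=0$. Put $f=p+h_T+f_0$. Integrating $G_T$ twice by parts along $y=0$ and using \eqref{eq:h}, we obtain
\begin{equation}\label{eq:logerr}
(\ln\det H-f)(jx)=\frac{r^{-\gamma}}{T}\big(e^{jTx}\Psi(jx)+o(1)\big)\quad\text{uniformly in }x .
\end{equation}

\emph{Step 3: the ROM.} Along a vertical line, the derivative of $\im f$ is $\re f'$. By \eqref{eq:h} and \eqref{eq:var}, the variation of $\im f$ on the unit circle is at most $2\pi\lambda r+o(r)$.

By \eqref{eq:coord}, each derivative in $\zeta$ costs a factor $O(e^{|x|})$. Hence the first $N$ such derivatives of $f$ are $O(rT^N)$ near the unit circle. By the maximum principle, this bound holds in the whole disc. Lemma~\ref{lem:round}, applied to $f/m$ with $\beta=\gamma+1$, gives a function $u$ of degree at most $(\lambda r+o(r))/m$. Lemma~\ref{lem:sl}, applied to $H_1=(\det H)^{-1/m}H$ with the same $\beta$, gives a matrix $P$.

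Put $\tilde H=uP$. This ROM and its inverse are proper and stable, and its McMillan degree is at most $\lambda r+o(r)\le r$. On the band, \eqref{eq:logerr} gives
\[
\Delta=\big(e^{(\ln\det H-f)/m}-1\big)I+O(r^{-\gamma-1})
=\frac{r^{-\gamma}}{mT}\big(e^{jTx}\Psi(jx)I+o(1)\big).
\]
Since $\|I\|_F=\sqrt m$, both estimates follow.

If $H$ has no zero, take any $\theta\in(0,\pi)$ and repeat Steps 1 and 3 with $\Pi=1$ and $f_0=0$. The error is $O(r^{-\gamma})$, and $\gamma$ is now arbitrary.
\end{proof}

\subsection{A Necessary Condition for Small Relative Error}
For $\tilde H\in\mathcal R_{r,k}$ put
\[
F=\det(\tilde H^{-1}H),\qquad U=\ln(1+|F-1|).
\]
If $\lambda_i$ are the eigenvalues of $\Delta$, then $1+|F-1|\le\prod(1+|\lambda_i|)$. Hence
\begin{equation}\label{eq:U}
U\le\sum_i|\lambda_i|\le\sqrt m\,\|\Delta\|_F\quad\text{on the band}.
\end{equation}
The lower bound will come from the argument principle, so it needs control of $\ln F$. A small $\mathcal H_2$ error does not give this directly. On short subintervals of the band, $F$ may nearly vanish or wind around the origin. The next lemma shows that this does not happen slightly inside the strip.

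A \emph{box of size} $\rho$ is a rectangle $\{0\le y\le\rho,\ b_-\le x\le b_+\}$ with $\rho\le\pm b_\pm\le2\rho$. Its \emph{base} is the side on $y=0$. Its \emph{roof} is the union of the other three sides.

\begin{lemma}\label{lem:local}
For each $\ell\ge1$ there are $\eta_0,\rho_0,C>0$, with $C\rho_0\le1/2$, that have the following property. Let $F$ be any function that is analytic and zero-free on a box of size one, and let $U=\ln(1+|F-1|)$. Suppose that, for some $0<\eta<\eta_0$, the integral of $U$ over the base is at most $\eta$ and $U\le\eta^{-\ell}$ on the roof. Let $V$ be the half-plane Poisson integral of $U$ restricted to the base. Then
\[
|F(w)-1|\le V(w)^{1-Cy}\,e^{V(w)+Cy}\qquad\text{if }\ |w|\le\rho_0,\ y>0,\ V(w)\le1 .
\]
\end{lemma}

\begin{proof}
Suppose that $U\le M$ on the roof. Let $\varpi(w)$ be the harmonic measure of the roof in the box. For $|x|\le3/4$ we have $\varpi\le C_0y$, with $C_0$ absolute. The functions $U$ and $\ln|F-1|$ are subharmonic, and $\ln|F-1|\le\min(U,\,U+\ln U)$. Using Jensen's inequality on the base, we obtain
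\begin{equation}\label{eq:two}
\ln|F|\le U\le V+M\varpi,\qquad |F-1|\le V^{1-\varpi}e^{V+(M+1)\varpi}.
\end{equation}
Let $M_0=\max(20,4C_0)$. We claim that there is an absolute $c_1>0$ with the following property.
\begin{quote}
If $M_0\le M\le\eta^{-\ell}$ and $\eta$ is small in terms of $\ell$, then $U\le3+\eta^{c_1}M$ on the roof of some box of size $1/10$.
\end{quote}
Granting this, rescale the new box to size one, which replaces $\eta$ by $10\eta$, and repeat. After at most $\lceil2\ell/c_1\rceil$ steps we have $U\le M_0$ on the roof. The lemma then follows from \eqref{eq:two} in the last box.

The constants in the proof of the claim are absolute. Put $y_0=1/M$. By \eqref{eq:two},
\begin{equation}\label{eq:low}
|F-1|\le CV^{1/2}\qquad\text{if }\ y\le2y_0,\ |x|\le3/4,\ V\le1 .
\end{equation}
By (F4) and the bound $V\le\eta/(\pi y)$, there is a box of size $1/10$ on whose roof $\Gamma$ we have $V\le C\eta$. In particular, $|F-1|\le C\eta^{1/2}$ on the part of $\Gamma$ where $y\le y_0$.

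The harmonic function $Y=V+M\varpi-\ln|F|$ is nonnegative by \eqref{eq:two}. It is at most $C$ at a point $y_0+jb$ of $\Gamma$. Harnack's inequality in the disc of radius $1/4$ tangent to the base at $jb$ gives $Y(1/4+jb)\le CM$. The function $V+M\varpi$ satisfies the same bound at that point. Further use of Harnack's inequality bounds both functions by $CM/y$, and their gradients by $CM/y^2$, for $0<y\le1/2$ and $|x|\le1/2$. In that region, therefore,
\begin{equation}\label{eq:crude}
|F'/F|\le CM/y^2 .
\end{equation}

Consider the rectangle $Q=\{y_0\le y\le1/2,\ |x|\le1/2\}$. Call a point of its side $y=y_0$ \emph{good} if $V\le\eta^{1/2}$ there. On the disc of radius $y_0/2$ about a good point, $V\le3\eta^{1/2}$. So \eqref{eq:low} and Cauchy's estimate give $|F'/F|\le CM\eta^{1/4}$ at good points.

Let $w\in\Gamma$ with $y>y_0$, and consider harmonic measure in $Q$ at $w$. The side $y=y_0$ has measure at least an absolute $c_0>0$. Its points that are not good have measure at most $V(w)\eta^{-1/2}\le C\eta^{1/2}$. The other three sides are at distance at least $3/10$ from $w$. The measure therefore has bounded density on them, and the integral of $\ln(1/y)$ over them is bounded. The subharmonicity of $\ln|F'/F|$ and \eqref{eq:crude} now give
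\[
\ln\frac{|F'(w)/F(w)|}{M}\le C+\frac{c_0-C\eta^{1/2}}4\ln\eta+C\eta^{1/2}\ln M\le\frac{c_0}5\ln\eta
\]
for small $\eta$. Put $c_1=c_0/5$. Integration along $\Gamma$ yields $\ln|F|\le1+\eta^{c_1}M$ on $\Gamma$. Since $U\le\ln(2+|F|)$, the claim follows.
\end{proof}

We return to $F=\det(\tilde H^{-1}H)$. The rational function $\det\tilde H$ has $n\le r$ zeros and $n$ poles. Let $u_i$ and $v_i$ be their $w$-coordinates in $0<y<2\pi$. Then
\begin{equation}\label{eq:cot}
\frac{F'}F=\frac{(\det H)'}{\det H}-\tilde G,\qquad
\tilde G=\frac12\sum_{i=1}^n\Big(\cot\frac{w-u_i}2-\cot\frac{w-v_i}2\Big).
\end{equation}
At most $k$ of the $u_i$ lie in $0<y<\pi$, and we call them \emph{unstable}. All other $u_i$, and all $v_i$, lie in $\pi<y<2\pi$. Note that
\[
|\cot(z/2)|\le C\big(1+1/\operatorname{dist}(z,2\pi\mathbb Z)\big).
\]
Fix $\rho_1\in(0,1]$ such that $H$ has no zero with $y\le2\rho_1$. The first term in \eqref{eq:cot} is bounded for $0\le y\le2\rho_1$, and it tends to zero as $|x|\to\infty$ in $0\le y\le\pi$.

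\begin{lemma}\label{lem:rom}
Fix $k\ge0$ and $0<c\le1$. There are $\rho_0,C>0$, with $C\rho_0\le1/2$, such that the following holds for large $r$. Let $\tilde H\in\mathcal R_{r,k}$ have error at most $r^{-c}$. Let $r^{-c/4}\le\rho\le\rho_1$ and $|x_0|\le c\ln r$, and suppose that $|u_i-jx_0|\ge4\rho$ for all unstable $u_i$. Let $V$ be the Poisson integral of $U(jx)$ restricted to $|x-x_0|\le2\rho$. Then $V\le Cr^{-c/4}\rho/y$, and
\[
|F-1|\le V^{1-Cy/\rho}\,e^{V+Cy/\rho}\qquad\text{if }\ |w-jx_0|\le\rho_0\rho,\ y>0,\ V\le1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:U} and the Cauchy--Schwarz inequality, the integral of $U(jx)$ over $|x-x_0|\le2\rho$ is at most $Cr^{-c}e^{|x_0|/2}\le\eta\rho$, where $\eta=Cr^{-c/4}$. This gives the bound on $V$.

On the rectangle $0\le y\le\rho$, $|x-x_0|\le2\rho$, the function $F$ is analytic and zero-free. By \eqref{eq:cot}, $|F'/F|\le Cr/\rho$ on the side $y=\rho$, and the area integral of $|F'/F|$ over the rectangle is at most $Cr\rho$. So we can choose $b_\pm$ with $\rho\le\pm(b_\pm-x_0)\le2\rho$ such that
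\[
U(jb_\pm)\le1,\qquad\int_0^\rho|F'/F|(y+jb_\pm)\,dy\le Cr .
\]
On the roof of the resulting box, $U\le Cr\le\eta^{-5/c}$. Translate, rescale and apply Lemma~\ref{lem:local}.
\end{proof}

The following inequality is the necessary condition. It bounds the mismatch between the right half-plane zeros of the plant and those of the ROM in terms of the order and the error.

\begin{proposition}\label{prop:nec}
Fix $k\ge0$, $0<c\le1$ and $t>0$, and put $T=t\ln r$. Fix $y_1\in(0,\pi)$ such that $H$ has no zero on $y=y_1$. Let $N$ be large in terms of $c$ and $t$. Along a sequence $r\to\infty$, let $\tilde H\in\mathcal R_{r,k}$ have error $\epsilon_r\le r^{-c}$, and let
\[
\psi=(1+\zeta^2)^N\chi(\zeta)\prod_{\re u_i\le\rho_1}\big(\zeta-\zeta(u_i)\big)^N,\qquad\phi=e^{-Tw}\psi .
\]
Here $\chi$ is a polynomial that may depend on $r$ but has bounded degree and bounded coefficients. Then
\begin{multline}\label{eq:nec}
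\Big|\sum_{\re z<y_1}\phi(z)-\sum_{u_i\ {\rm unstable}}\phi(u_i)\Big|\\
\le re^{-\pi T}\big(\|\psi\|_\out^*+o(1)\big)+\sqrt m\,T\epsilon_r\big(\|\psi\|_\inn^*+o(1)\big)+O(e^{-y_1T}),
\end{multline}
where $z$ runs over the $w$-coordinates of the zeros of $H$, with multiplicity.
\end{proposition}

\begin{proof}
Put $\rho=r^{-c/4}$, $\delta=\rho/T^2$ and $\beta=\pi t+1$, and assume $(N-1)c/4\ge\beta+2$. We treat the integral
\[
J=\frac1{2\pi}\int_{\mathbb R}\Big(\phi\,\frac{F'}F\Big)(\delta+jx)\,dx
\]
in two ways.

First, split $J$ according to \eqref{eq:cot}. In the plant term, move the line to $y=y_1$. The new integral is $O(e^{-y_1T})$. In the term with $\tilde G$, move the line to $y=y_2\in[\pi+\frac12,\pi+1]$. By averaging over $y_2$, we can choose it so that the line avoids the poles and $\int|\psi\tilde G|\,dx\le Cr$ on it. The new integral is then $o(re^{-\pi T})$. At most $2r$ points $u_i,v_i$ lie in $\pi<y<y_2$. At each of them
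\[
|\phi|\le e^{-Ty}\big(\tfrac12\|\psi\|_\out^*+C(y-\pi)\big)\le e^{-\pi T}\big(\tfrac12\|\psi\|_\out^*+C/T\big).
\]
Also, $\phi$ vanishes at every $u_i$ with $\re u_i\le\delta$. By the residue theorem, the left side of \eqref{eq:nec} is therefore at most
\[
|J|+re^{-\pi T}\big(\|\psi\|_\out^*+o(1)\big)+O(e^{-y_1T}).
\]

Second, we estimate $J$ directly. Let $S$ be the set of $x$ such that $|x|\le c\ln r$ and $|u_i-jx|\ge4\rho$ for all unstable $u_i$. It is a union of at most $k+1$ intervals. On $y=\delta$, the singularities of the terms of \eqref{eq:cot} with $\re u_i\le\rho_1$ are cancelled by zeros of $\psi$. The remaining terms sum to $O(r/\delta)=O(r^2)$. Because $\psi$ has zeros of order $N$, the complement of $S$ contributes $O(r^2\rho^{N-1})=O(r^{-\beta})$ to $J$.

For $x\in S$, apply Lemma~\ref{lem:rom} with $x_0=x$ and $w=\delta+jx$. Here $V$ equals $(P_\delta*U)(x)$, where $P_\delta$ is the Poisson kernel at height $\delta$ cut off to $[-2\rho,2\rho]$. We have $V\le Cr^{-c/4}T^2\to0$ and $r^{\beta C\delta/\rho}\to1$. Hence $F\to1$ uniformly on $\delta+jS$, and the principal logarithm satisfies
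\[
|\ln F(\delta+jx)|\le(1+o(1))\big((P_\delta*U)(x)+r^{-\beta}\big).
\]
Integrate by parts on each interval of $S$. The boundary terms are $O(\rho^N)$. Whenever $|x-x'|\le2\rho$,
\[
|\phi'(\delta+jx)|\le T\big(|\psi(jx')|+o(1)e^{-N|x'|}\big).
\]
Since $P_\delta$ has integral at most one, it follows that
\[
|J|\le\frac T{2\pi}\int\big(|\psi(jx)|+o(1)e^{-N|x|}\big)U(jx)\,dx+O(Tr^{-\beta}).
\]
By \eqref{eq:U} and the Cauchy--Schwarz inequality, this is at most $\sqrt m\,T\epsilon_r(\|\psi\|_\inn^*+o(1))+O(e^{-\pi T})$.
\end{proof}

\subsection{The Optimal Error}
\begin{theorem}\label{thm:main}
Let $H$ be an admissible $m\times m$ plant with at least one zero in $\Cp$. Let $\theta$ be the largest angle that the band subtends at such a zero, and let $\gamma=(\pi-\theta)/\theta$. Then
\[
E_r(H)=\frac{\theta\,\big(\kappa(a(r))+o(1)\big)}{\sqrt m\;r^{\gamma}\ln r},\qquad r\to\infty .
\]
The factor $\kappa(a(r))$ lies between two positive constants. If only one point of $\Cp$ is a dominant zero, it is the constant given by \eqref{eq:closed}.
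\end{theorem}

\begin{proof}
The vectors $a(r)$ lie in a compact set that excludes zero, so Lemma~\ref{lem:dual}(a) gives the bounds on $\kappa(a(r))$. Put $T=(\ln r)/\theta$. By compactness and continuity, it suffices to show that
\[
\sqrt m\,Tr^\gamma E_r(H)\to\kappa(a)
\]
along every sequence on which $a(r)\to a$. Proposition~\ref{prop:upper} shows that the upper limit is at most $\kappa(a)$.

For the lower limit, take ROMs in $\mathcal R_{r,0}$ with errors $\epsilon_r\le E_r(H)+r^{-\gamma-1}$. For large $r$ we have $\epsilon_r\le r^{-c}$, where $c=\min(\gamma,1)$. Let $0<\kappa'<\kappa(a)$. Take $N$ as in Proposition~\ref{prop:nec} and $\psi\in\mathcal P_N$ as in \eqref{eq:dual}. Apply that proposition with $k=0$ and with $y_1$ slightly larger than $\alpha$. The left side of \eqref{eq:nec} is $r^{-\gamma}|\sum_la_l(r)\psi(w_l)|$, and $re^{-\pi T}=r^{-\gamma}$. Multiplying by $r^\gamma$ gives
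\[
\Big|\sum_la_l\psi(w_l)\Big|\le\|\psi\|_\out^*+\sqrt m\,Tr^\gamma\epsilon_r\big(\|\psi\|_\inn^*+o(1)\big)+o(1).
\]
Comparison with \eqref{eq:dual} shows that $\liminf\sqrt m\,Tr^\gamma\epsilon_r\ge\kappa'$. Let $\kappa'$ tend to $\kappa(a)$.
\end{proof}

The next theorem shows that the angle also ranks the zeros by their importance to the ROM.

\begin{theorem}\label{thm:k}
Let $H$ be admissible and fix $k\ge0$. If $H$ has more than $k$ zeros in $\Cp$, then
\[
E_{r,k}(H)=r^{-\gamma_{k+1}+o(1)},\qquad r\to\infty .
\]
This exponent is attained by ROMs whose right half-plane zeros are exactly the zeros of $H$ with angle greater than $\theta_{k+1}$. If $H$ has at most $k$ zeros in $\Cp$, then $E_{r,k}(H)=O(r^{-\beta})$ for every $\beta>0$.
\end{theorem}

\begin{proof}
Let $b$ be the real stable all-pass function whose zeros are the zeros of $H$ with angle greater than $\theta_{k+1}$. In the second case, let it have all the zeros of $H$. Its degree is at most $k$. Put $Z=\operatorname{diag}(b,1,\dots,1)$. Then $Z^{-1}H$ is admissible and has the remaining zeros of $H$. A ROM $\tilde H_1\in\mathcal R_{r-k,0}$ for $Z^{-1}H$ gives the ROM $Z\tilde H_1\in\mathcal R_{r,k}$ for $H$, with the same $\Delta$. The upper bounds thus follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}.

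For the lower bound, put $\alpha'=\pi-\theta_{k+1}$. Suppose that along some sequence there are ROMs in $\mathcal R_{r,k}$ with errors at most $r^{-\gamma'}$, where $\gamma'>\gamma_{k+1}=\alpha'/\theta_{k+1}$. In Proposition~\ref{prop:nec}, choose $c=\min(\gamma',1)$, $y_1>\alpha'$, and
\[
1/\theta_{k+1}<t<\gamma'/\alpha' .
\]
Then the right side of \eqref{eq:nec} is $O(e^{-(\alpha'+\sigma)T})$ for some $\sigma>0$.

Pass to a subsequence on which the number of unstable $u_i$ is constant and the corresponding points $\zeta(u_i)$ converge in the closed disc. The plant has at least $k+1$ zeros with $y\le\alpha'$. So one of them, say $z_0$ with multiplicity $\mu$, is the limit of only $\mu'<\mu$ of the unstable $u_i$.

Let $\Pi_r$ be the product of the following factors: $(1+\zeta^2)^N$; the factors $(\zeta-\zeta(u_i))^N$ for the unstable $u_i$ that do not tend to $z_0$; and the factors $\zeta-\zeta(z)$ for the zeros $z\neq z_0$ of $H$ with $\re z<y_1$. This polynomial is bounded away from zero on a fixed neighborhood of $z_0$. Let $p_r(\zeta)$ be the Hermite interpolation polynomial of $e^{T(w-z_0)}/\Pi_r$ at $z_0$ and at the $\mu'$ points that tend to $z_0$. Hermite's integral formula, on a circle of arbitrarily small fixed radius, shows that the coefficients of $p_r$ are bounded by some $\Lambda_r=e^{o(T)}$.

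Since $\re z_0>2\rho_1$, the function $\psi=\Pi_rp_r/\Lambda_r$ has the form required in Proposition~\ref{prop:nec} for large $r$. The corresponding $\phi$ equals $e^{-Tz_0}/\Lambda_r$ at the interpolation points. It vanishes at all other points on the left side of \eqref{eq:nec}. That side is therefore
\[
(\mu-\mu')\,e^{-T\re z_0}/\Lambda_r\ge e^{-(\alpha'+o(1))T},
\]
which is a contradiction.
\end{proof}

\begin{remark}
Both theorems are asymptotic in $r$ for a fixed plant. The order at which the asymptotics become accurate depends on the plant, and for a rational plant it may exceed the plant's own order. Since $E_r$ is nonincreasing, Theorem~\ref{thm:main} also gives $E_r(H)\ge c(H)\,r^{-\gamma}/\ln r$ for all $r\ge2$, with $c(H)>0$. The algorithm of \cite{source} does not force its output to be minimum phase, so the bounds apply to that output only when it lies in the class considered.
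\end{remark}

\subsection{Consequences for Plant Reduction and Controller Design}
On the whole frequency axis, minimum phase costs nothing for a stable minimum-phase plant. Indeed, by the argument principle, a stable ROM with $\sup_\nu\|\Delta(j\nu)\|<1$ is then automatically minimum phase. On a band, the same requirement can cost almost all the states of the plant.

\begin{theorem}\label{thm:mp}
Let $0<\lambda<1$ and $M>0$. There is a sequence of stable minimum-phase SISO plants, of orders $n\to\infty$, with the following properties. Each has a stable first-order ROM whose error $\epsilon_n$ tends to zero. Every stable minimum-phase ROM of order at most $\lambda n$ has error greater than $M\epsilon_n$.
\end{theorem}

\begin{proof}
Let $b(s)=(z-s)/(z+s)$, where $z>0$ is so large that its exponent $\gamma$ satisfies $\lambda^{-\gamma}>2M+2$. By Proposition~\ref{prop:upper} and Theorem~\ref{thm:main}, for large $n$ there are $H_n\in\mathcal R_{n,0}$ such that $\|b/H_n-1\|_\Hw\le2E_n(b)$ and $b/H_n\to1$ uniformly on the band. Take $H_n$ as the plant and $b$ as its first-order ROM. Then $\epsilon_n\le(2+o(1))E_n(b)$.

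For every $\tilde H$,
\[
b/\tilde H-1=(H_n/\tilde H-1)\,b/H_n+(b/H_n-1).
\]
Hence $E_r(b)\le(1+o(1))E_r(H_n)+2E_n(b)$. For $r=\lfloor\lambda n\rfloor$, Theorem~\ref{thm:main} gives $E_r(b)=(\lambda^{-\gamma}+o(1))E_n(b)$. Therefore
\[
E_r(H_n)\ge(\lambda^{-\gamma}-2-o(1))E_n(b)>M\epsilon_n
\]
for large $n$. In particular, the true order of $H_n$ lies in $(\lambda n,n]$. Relabeling the plants by their true orders completes the proof.
\end{proof}

The case for frequency-limited plant reduction rests on the nominal complementary sensitivity being close to one at low frequencies and small at high frequencies. For a non-minimum-phase plant and a very accurate minimum-phase ROM, these same conditions imply instability.

\begin{theorem}\label{thm:loop}
Let $H$ be an admissible SISO plant with a zero in $\Cp$, and fix $c>0$ and $M\ge1$. There is $r_0$ such that the following holds for $r\ge r_0$. Let $\tilde H\in\mathcal R_{r,0}$ have error at most $r^{-c}$. Let $K$ be any rational controller for which $\tilde T=K\tilde H/(1+K\tilde H)$ satisfies
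\[
|\tilde T(s)|\le\frac M{|1+s|}\ \text{ in }\Cp,\qquad
|1-\tilde T(j\nu)|\le\frac12\ \text{ for }|\nu|\le\frac1M .
\]
Then $1+KH$ has a zero in $\Cp$, so $K$ destabilizes $H$.
\end{theorem}

\begin{proof}
We may assume $c\le1$. Suppose that there are counterexamples with $r\to\infty$. Along a subsequence, $\tilde T$ converges locally uniformly in $\Cp$ to some $T_0$. The first condition shows that $T_0\not\equiv1$. The two conditions and the subharmonicity of $|1-\tilde T|$ give $|1-T_0(s)|\le3/4$ for small $s>0$. So $T_0\not\equiv0$.

Let $\mathcal D$ be $\Cp$ with the zeros of $T_0(1-T_0)H$ removed. It is connected. With $F=H/\tilde H$ we have
\[
KH=\frac{\tilde T}{1-\tilde T}\,F .
\]
On each compact subset of $\mathcal D$, and for large $r$, this function is analytic and omits $0$ and $-1$. By (F5), the sequence is normal in $\mathcal D$.

Lemma~\ref{lem:rom}, with $x_0=0$ and $\rho=\rho_1$, shows that $F\to1$ on a nonempty open subset of $\Cp$. So every limit function of $KH$ equals $T_0/(1-T_0)$, and $F\to1$ locally uniformly in $\mathcal D$. In particular, $F\to1$ on a small circle around a zero $z$ of $H$. The maximum principle gives $F(z)\to1$, whereas $F(z)=0$.
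\end{proof}

By Theorem~\ref{thm:main}, the hypothesis on the error holds with $c=\gamma$ for every ROM of large order whose error is within a fixed factor of $E_r(H)$.

\section{Illustrative Examples}
The following examples are exact evaluations of the results above. They involve no numerical experiments.

\subsection{Example 1}
A dominant real zero $z$ has $\theta=2\arctan(\Omega/z)$. Table~\ref{tab} lists the exponent and the order that a stable minimum-phase ROM needs to reach a small error $\epsilon$. By Thales' theorem, $\gamma<1$ exactly when the plant has a zero in $\Cp$ of modulus less than $\Omega$.

\begin{table}[h]
\centering
\caption{Exponents for a dominant real zero}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$z/\Omega$ & $\sqrt2-1$ & $1/\sqrt3$ & $1$ & $\sqrt3$ & $\sqrt2+1$\\ \hline
$\gamma$ & $1/3$ & $1/2$ & $1$ & $2$ & $3$\\ \hline
Order, up to logarithmic factors & $\epsilon^{-3}$ & $\epsilon^{-2}$ & $\epsilon^{-1}$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/3}$\\ \hline
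\end{tabular}
\end{table}

\subsection{Example 2}
Consider the delayed plant $H(s)=e^{-\tau s}(\Omega-s)/(\Omega+s)$ with $\tau\ge0$. Here $\theta=\pi/2$ and $p_0=p_1=1/(\pi\cosh x)$. The substitution $\cos t=1/\cosh x$ gives
\[
\int p_1\ln(4\pi p_1)\,dx=\ln2,\qquad
\int p_0\ln\frac{p_0}W\,dx=\frac1\pi\int_{-\pi/2}^{\pi/2}\ln\frac{2+2\cos t}{\Omega}\,dt=\frac{4\mathsf G}\pi-\ln\Omega,
\]
where $\mathsf G=0.9159\ldots$ is Catalan's constant. Hence, for every fixed $\tau$,
\[
\lim_{r\to\infty}(r\ln r)\,E_r(H)=\frac{\pi\sqrt\Omega}{16}\,e^{-2\mathsf G/\pi}\approx0.11\sqrt\Omega .
\]
If the ROM may keep one right half-plane zero, the error decays faster than every power of $r$.

\subsection{Example 3}
Let $H(s)=(1-s)/(1+s)$, and let the desired loop shape be $\omega_0/s$ with $0<\omega_0<1$. The controller that achieves this shape for a ROM $\tilde H$ is $K=\omega_0/(s\tilde H)$. The crude ROM $\tilde H=1$ gives the closed-loop polynomial $s^2+(1-\omega_0)s+\omega_0$, which is stable. However, $\tilde T=\omega_0/(s+\omega_0)$ satisfies the conditions of Theorem~\ref{thm:loop} for some $M$. So, for any fixed band and any fixed $\omega_0$, all near-optimal stable minimum-phase ROMs of sufficiently high order give an unstable loop.

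\section{Conclusion}
For admissible plants with right half-plane zeros, this paper has determined the asymptotics of the least frequency-limited relative $\mathcal H_2$ error of stable minimum-phase ROMs, including the leading factor. The rate is algebraic, although stability alone or minimum phase alone allows a geometric rate. The exponent depends only on the angle that the band subtends at the dominant zeros. A ROM with a fixed allowance of right half-plane zeros attains the best exponent by keeping those with the largest angles. In the SISO case, insisting on minimum phase can prevent almost all reduction of a minimum-phase plant, and it can turn in-band accuracy into closed-loop instability for a non-minimum-phase plant. The analysis covers a single band centered at zero frequency. Unions of bands, and the exact rate for plants without right half-plane zeros, are not treated.

\end{document}
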